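# A Short Proof of the Recovery Bound for Rank-Constrained Likelihood Estimation of Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the theorem of Li, Wang and Zhang on the Kullback-Leibler and $\ell_2$ errors of the rank-constrained maximum likelihood estimator of a transition matrix. The sample distributions of all rank-$r$ chains span a linear space of small dimension. By Cramer's rule, the distributions far from the truth are then dominated by the sum of a few of them, and one Hellinger computation finishes the proof. No concentration inequality, empirical process or covering argument is used. The constants are explicit and the sample size is unrestricted. A separate application of the same idea removes the logarithm and the square-root term from the bound, for independent transitions and for a single trajectory.

## 1. Introduction

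Many systems with a large state space are driven by a few latent factors, so that their transition matrices have low rank. A chain of rank $r$ on $p$ states has about $pr$ parameters, and one expects about that many observed transitions to suffice for learning it. Li et al. (2018, Theorem 1) confirmed this, up to a logarithm, for the rank-constrained maximum likelihood estimator. When all transition probabilities are of order $1/p$, they showed that the Kullback-Leibler (KL) and squared $\ell_2$ errors after $n$ independent transitions are

$$O\left(\frac{pr\log p}{n}+\sqrt{\frac{\log p}{n}}\right).$$

It is easy to show that one fixed matrix far from the truth rarely has a larger likelihood than the truth. The difficulty is to exclude a continuum of such matrices at once, and existing proofs do so by uniform concentration.

In this article we do so by linear algebra. The probability of a sample is a polynomial in the two factors of the transition matrix. Hence all the sample distributions lie in one linear space of dimension at most $(n+1)^{2pr}$. Among those far from the truth, choose a basis of maximal determinant. Each of the others is pointwise at most the sum of the chosen ones, so only finitely many matrices remain to be excluded.

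The whole proof is in Sections A and B and relies on no outside result. Section C, which that proof does not need, improves the rate to $pr/n$.

## 2. Related literature

The proof in (Li et al., 2018) adapts the matrix completion analysis of (Negahban & Wainwright, 2012). It combines dyadic peeling, concentration for suprema of empirical processes, symmetrization, the Ledoux-Talagrand contraction principle, and a spectral norm bound for sums of random matrices. Zhu et al. (2019) extended the result to trajectories and to nuclear norm penalization, using the matrix Freedman inequality and a Bernstein inequality for Markov chains. Their leading term is again $pr\log p/n$, and they report a further argument that eliminates the additive term. In matrix completion, the corresponding logarithm was removed in (Klopp, 2015; Liu & Weng, 2024).

A second approach to likelihood estimators goes through the Hellinger distance. For a finite model, it suffices to take the expectation of the square root of each likelihood ratio (Barron & Cover, 1991; Zhang, 2006); see (Agarwal et al., 2020) for low-rank transition kernels. We borrow this step. Infinite models are usually reduced to finite ones by nets or brackets (Wong & Shen, 1995), as in the work of Lyu & Xia (2022) on low-rank Gaussian mixtures. Our proof replaces that reduction; see Remark 2.

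The maximal determinant argument of Lemma 1 is classical. It produces Auerbach bases, Fekete points, and the barycentric spanners of (Awerbuch & Kleinberg, 2008). The device of first raising a polynomial to a high power, used in Section C, appears in (Barvinok, 2002; Bloom et al., 2012). The closest work in method is (Altschuler & Parrilo, 2021), which combines these two ideas to replace nets in the analysis of random Fourier features on varieties. Dominating a family of product distributions at the cost of a dimension factor is also the idea of the postselection technique (Christandl et al., 2009), and Grünwald & Mehta (2017) bound risk through the pointwise supremum of a family of likelihoods. Our contribution is to apply the determinant argument to the likelihoods of the matrices far from the truth. We know of no earlier analysis of this estimator along these lines.

## 3. Low-rank Markov chains and their likelihoods

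Let $p\ge2$ and $1\le r\le p$. Let $\mathbf P\in\mathbb R^{p\times p}$ be a transition matrix of rank at most $r$ with stationary distribution $\mu$. The data are $n$ transitions $z=((i_1,j_1),\dots,(i_n,j_n))$. Except in Theorem 2, they are independent, and each equals $(i,j)$ with probability $\mu_iP_{ij}$.

For a transition matrix $\mathbf Q$, put

$$f_{\mathbf Q}(z)=\prod_{k=1}^n\mu_{i_k}Q_{i_kj_k},\qquad L(\mathbf Q)=-\frac1n\sum_{k=1}^n\log Q_{i_kj_k}.$$

Here $\mu$ is always the stationary distribution of $\mathbf P$. We regard $f_{\mathbf Q}$ as a vector with one coordinate for each possible sample $z$. The law of the data is $f_{\mathbf P}$, and $L(\mathbf Q)\le L(\mathbf P)$ implies $f_{\mathbf Q}(z)\ge f_{\mathbf P}(z)$.

The two losses of interest are

$$D_{KL}(\mathbf P,\mathbf Q)=\sum_{i,j}\mu_iP_{ij}\log\frac{P_{ij}}{Q_{ij}},\qquad \|\mathbf P-\mathbf Q\|_F^2=\sum_{i}\|P_{i\cdot}-Q_{i\cdot}\|_2^2,$$

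and $\operatorname{err}(\mathbf Q)$ denotes the larger of them. We also use the squared Hellinger distance

$$H^2(\mathbf P,\mathbf Q)=\sum_{i,j}\mu_i\Big(\sqrt{P_{ij}}-\sqrt{Q_{ij}}\Big)^2=2-2\sum_{i,j}\mu_i\sqrt{P_{ij}Q_{ij}}.\tag{1}$$

## 4. Error bounds for the rank-constrained estimator

We begin with a tail bound that requires no condition on the entries.

**Proposition 1.** *Let $\mathcal Q$ be a closed set of transition matrices of rank at most $r$ that contains $\mathbf P$, and let $\widehat{\mathbf P}$ be any minimizer of $L$ over $\mathcal Q$. For all $n\ge1$ and $\epsilon>0$,*

$$\mathbb P\big\{H^2(\mathbf P,\widehat{\mathbf P})\ge\epsilon\big\}\le(n+1)^{2pr}e^{-n\epsilon/2}.$$

Section A contains the proof. Now fix $0<\alpha<1<\beta$ and put $\kappa=\beta/\alpha$. The estimator analyzed by Li et al. (2018) is

$$\widehat{\mathbf P}\in\arg\min_{\mathbf Q\in\mathcal Q_{\alpha,\beta}}L(\mathbf Q),\qquad \mathcal Q_{\alpha,\beta}=\Big\{\mathbf Q:\ \mathbf Q\mathbf 1_p=\mathbf 1_p,\ \operatorname{rank}(\mathbf Q)\le r,\ \frac\alpha p\le Q_{ij}\le\frac\beta p\Big\}.\tag{2}$$

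**Theorem 1** (Recovery Bound of Li, Wang and Zhang). *Let $\mathbf P\in\mathcal Q_{\alpha,\beta}$ and $n\ge1$. With probability at least $1-(n+1)^{-pr}$, the estimator (2) satisfies*

$$\max\Big\{D_{KL}(\mathbf P,\widehat{\mathbf P}),\ \sum_{i=1}^p\|P_{i\cdot}-\widehat P_{i\cdot}\|_2^2\Big\}\le24\kappa\,\frac{pr\log(n+1)}{n}\le96\kappa\left(\frac{pr\log p}{n}+\sqrt{\frac{\log p}{n}}\right).\tag{3}$$

We deduce this from Proposition 1 in Section B.

**Remark 1.** Theorem 1 contains both conclusions of (Li et al., 2018, Theorem 1). That paper treats $\alpha$ and $\beta$ as fixed and absorbs them into its constants (see its Remark 3), whereas (3) displays the dependence. Its hypothesis $n\ge Cp\log p$ is not needed. Its failure probability $Cp^{-c}$ is improved to $(n+1)^{-pr}\le2^{-p}$.

**Remark 2.** A proof by nets would end with the same Hellinger computation as ours. Before that, it must bound the factors of $\mathbf Q$, choose a mesh depending on $n$ and $p$, and control how rounding changes the likelihood and the Hellinger distance. None of these steps occurs here. The factors are arbitrary, and the reduction (4) to finitely many matrices has no error term.

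**Remark 3.** In Proposition 1 one may take $\mathcal Q$ to be all transition matrices of rank at most $r$. This gives a Hellinger guarantee for the estimator without entrywise bounds, which Li et al. (2018) propose and compute but which their theorem does not cover.

At the cost of one scalar martingale inequality, the same method gives a sharper rate.

**Theorem 2** (Rate Without Logarithms). *Let $\mathbf P\in\mathcal Q_{\alpha,\beta}$ and $n\ge2$. Suppose the data are either $n$ independent transitions as above, or the $n$ transitions of a trajectory $X_0,\dots,X_n$ with $X_0\sim\mu$. For every $t>0$, with probability at least $1-4e^{-t}$, the estimator (2) satisfies*

$$\operatorname{err}(\widehat{\mathbf P})\le2^{20}\kappa^6\,\frac{pr+t}{n}.$$

The proof is in Section C. We have not optimized the constant or the power of $\kappa$.

**Remark 4.** Integrating over $t$ gives $\mathbb E\operatorname{err}(\widehat{\mathbf P})=O(pr/n)$ for fixed $\kappa$. This is the order of the minimax lower bound in (Li et al., 2018, Theorem 2), whose proof uses only matrices with entries in $[1/(2p),3/(2p)]$.

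## 5. Conclusion

The recovery bound for rank-constrained likelihood follows from a count of monomials, Cramer's rule and the product formula for the Hellinger affinity. The rank enters only through the count. Applying the same reasoning to powers of a quadratic upper bound for the log-likelihood ratio gives the rate $pr/n$. The best dependence of this last bound on $\alpha$ and $\beta$ is not determined here.

## A. Proof of Proposition 1

**Lemma 1.** *Let $K\subset\mathbb R^J$ be a compact set whose span has dimension $d$. There are $v_1,\dots,v_d\in K$ such that every $v\in K$ satisfies $|v|\le|v_1|+\dots+|v_d|$ in each coordinate.*

*Proof.* Take determinants with respect to a fixed basis of the span, and choose $v_1,\dots,v_d\in K$ to maximize $|\det(v_1,\dots,v_d)|$. The maximum is positive, so every $v\in K$ can be written as $\sum_sa_sv_s$. Replacing $v_s$ by $v$ multiplies the determinant by $a_s$. Hence $|a_s|\le1$. □

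*Proof of Proposition 1.* Every $\mathbf Q\in\mathcal Q$ equals $\mathbf U\mathbf V^\top$ for some $\mathbf U,\mathbf V\in\mathbb R^{p\times r}$, and then

$$f_{\mathbf Q}(z)=\prod_{k=1}^n\Big(\mu_{i_k}\sum_{l=1}^rU_{i_kl}V_{j_kl}\Big).$$

This is a polynomial of degree at most $n$ in each of the $2pr$ entries of $\mathbf U$ and $\mathbf V$. Expanding it gives $f_{\mathbf Q}=\sum_w w(\mathbf U,\mathbf V)\,c_w$, where $w$ runs over $(n+1)^{2pr}$ monomials and the coefficient vectors $c_w=(c_w(z))_z$ do not depend on $\mathbf Q$. So the vectors $f_{\mathbf Q}$ span a space of dimension at most $(n+1)^{2pr}$.

The set $\mathcal B=\{\mathbf Q\in\mathcal Q:H^2(\mathbf P,\mathbf Q)\ge\epsilon\}$ is compact, and we may assume it is nonempty. Lemma 1, applied to $\{f_{\mathbf Q}:\mathbf Q\in\mathcal B\}$, gives nonrandom $\mathbf Q^1,\dots,\mathbf Q^d\in\mathcal B$ with $d\le(n+1)^{2pr}$ and

$$f_{\mathbf Q}(z)\le\sum_{s=1}^df_{\mathbf Q^s}(z)\qquad\text{for all }\mathbf Q\in\mathcal B\text{ and all }z.\tag{4}$$

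If the sample $z$ has a minimizer $\widehat{\mathbf P}\in\mathcal B$, then $f_{\mathbf P}(z)\le f_{\widehat{\mathbf P}}(z)$. By (4) and the subadditivity of the square root,

$$f_{\mathbf P}(z)\le\sqrt{f_{\mathbf P}(z)f_{\widehat{\mathbf P}}(z)}\le\sum_{s=1}^d\sqrt{f_{\mathbf P}(z)f_{\mathbf Q^s}(z)}.$$

Sum the left side over these samples and the right side over all samples. By (1),

$$\mathbb P\{\widehat{\mathbf P}\in\mathcal B\}\le\sum_{s=1}^d\Big(\sum_{i,j}\mu_i\sqrt{P_{ij}Q^s_{ij}}\Big)^n=\sum_{s=1}^d\Big(1-\tfrac12H^2(\mathbf P,\mathbf Q^s)\Big)^n\le d\,e^{-n\epsilon/2}.\qquad\square$$

## B. Proof of Theorem 1

*Proof.* Let $\mathbf Q\in\mathcal Q_{\alpha,\beta}$. Since $\log x\le x-1$ and all rows sum to one,

$$D_{KL}(\mathbf P,\mathbf Q)\le\sum_{i,j}\mu_iP_{ij}\Big(\frac{P_{ij}}{Q_{ij}}-1\Big)=\sum_{i,j}\mu_i\frac{(P_{ij}-Q_{ij})^2}{Q_{ij}}.$$

The numbers $P_{ij}$, $Q_{ij}$ and $\mu_j=\sum_i\mu_iP_{ij}$ all lie in $[\alpha/p,\beta/p]$. In particular $(\sqrt{P_{ij}}+\sqrt{Q_{ij}})^2\le4\beta/p$, and therefore

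$$\operatorname{err}(\mathbf Q)\le\frac p\alpha\sum_{i,j}\mu_i(P_{ij}-Q_{ij})^2\le4\kappa H^2(\mathbf P,\mathbf Q).\tag{5}$$

Proposition 1 with $\epsilon=6pr\log(n+1)/n$ now gives the first inequality in (3), with failure probability at most $(n+1)^{-pr}$.

For the second inequality, use $n+1\le p^4(1+n/p^4)$, $\log(1+x)\le\sqrt x$ and $r\le p$ to get

$$\frac{pr\log(n+1)}n\le\frac{pr}{n}\Big(4\log p+\frac{\sqrt n}{p^2}\Big)\le\frac{4pr\log p}n+\frac1{\sqrt n}.$$

Since $1\le4\sqrt{\log p}$ for $p\ge2$, this proves (3). □

## C. Proof of Theorem 2

We use the following inequality of Freedman (1975). Suppose $M$ is a sum of martingale differences, each at most $b$ in absolute value, whose conditional variances add up to at most $v$ almost surely. Then

$$\mathbb P\{|M|\ge u\}\le2\exp\Big(-\frac{u^2}{2(v+bu)}\Big)\qquad\text{for all }u>0.\tag{6}$$

For a pair $Z=(i,j)$, write $Q_Z=Q_{ij}$. The next lemma handles both sampling schemes.

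**Lemma 2.** *Let $\mathbf P\in\mathcal Q_{\alpha,\beta}$, and let $Z_1,\dots,Z_N$ be random pairs of states. Suppose that, given $Z_1,\dots,Z_{k-1}$, the pair $Z_k$ equals $(i,j)$ with probability $\nu_{k,i}P_{ij}$, where $\nu_{k,i}\in[\alpha/p,\beta/p]$ may depend on $Z_1,\dots,Z_{k-1}$. For $\epsilon>0$, let $\mathcal B=\{\mathbf Q\in\mathcal Q_{\alpha,\beta}:\|\mathbf Q-\mathbf P\|_F^2\ge\epsilon\}$. Then*

$$\mathbb P\Big\{\exists\,\mathbf Q\in\mathcal B:\ \prod_{k=1}^NQ_{Z_k}\ge\prod_{k=1}^NP_{Z_k}\Big\}\le2\exp\Big(7pr-\frac{N\epsilon}{2^{15}\kappa^5}\Big).$$

*Proof.* For $\mathbf Q\in\mathcal B$, put $\delta=\|\mathbf Q-\mathbf P\|_F^2$ and define the functions

$$g(Z)=\frac{Q_Z}{P_Z}-1,\qquad h=g-\frac{g^2}{2\kappa}.$$

Since $0<1+g\le\kappa$, we have $|h|\le\frac32|g|\le\frac32\kappa$ and

$$\log(1+g)=g-\int_0^g\frac{x}{1+x}\,dx\le h.\tag{7}$$

Let $\mathbb E_{k-1}$ denote expectation given $Z_1,\dots,Z_{k-1}$. The rows of $\mathbf Q-\mathbf P$ sum to zero, so $\mathbb E_{k-1}g(Z_k)=0$. Moreover,

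$$\mathbb E_{k-1}g(Z_k)^2=\sum_{i,j}\frac{\nu_{k,i}}{P_{ij}}(Q_{ij}-P_{ij})^2\in[\delta/\kappa,\ \kappa\delta].$$

Hence

$$\mathbb E_{k-1}h(Z_k)\le-\frac{\delta}{2\kappa^2},\qquad\mathbb E_{k-1}h(Z_k)^2\le\frac94\kappa\delta.\tag{8}$$

Define

$$M_{\mathbf Q}=\sum_{k=1}^N\big(h(Z_k)-\mathbb E_{k-1}h(Z_k)\big),\qquad S_{\mathbf Q}=\frac{2\kappa^2}{N\delta}M_{\mathbf Q}.$$

By (7) and (8), the inequality $\prod_kQ_{Z_k}\ge\prod_kP_{Z_k}$ forces $S_{\mathbf Q}\ge1$.

For fixed $\mathbf Q\in\mathcal B$, apply (6) with $b=3\kappa$, $v=\frac94N\kappa\delta$ and $u=N\delta/(64\kappa^2)$. Since $2(v+bu)\le8N\kappa\delta$ and $\delta\ge\epsilon$,

$$\mathbb P\{|S_{\mathbf Q}|\ge1/32\}\le2\exp\Big(-\frac{N\epsilon}{2^{15}\kappa^5}\Big).\tag{9}$$

It remains to pass to finitely many matrices. Regard random variables as vectors indexed by the outcomes of $(Z_1,\dots,Z_N)$ that have positive probability, and put $m=2pr$. Each coordinate of $M_{\mathbf Q}$ is a polynomial of degree at most $2$ in $\mathbf Q=\mathbf U\mathbf V^\top$, hence of degree at most $4$ in the $m$ entries of $\mathbf U$ and $\mathbf V$. The number of monomials of degree at most $4m$ in $m$ variables is $\binom{5m}{m}\le32^m$. As in Section A, the coordinatewise powers $M_{\mathbf Q}^m$ therefore span a space of dimension at most $32^m$. So do their scalar multiples $S_{\mathbf Q}^m$.

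The set $\{S_{\mathbf Q}^m:\mathbf Q\in\mathcal B\}$ is compact, because $\mathcal B$ is compact and $\delta\ge\epsilon$ on it. Lemma 1 gives nonrandom $\mathbf Q^1,\dots,\mathbf Q^d\in\mathcal B$ with $d\le32^m$ and

$$|S_{\mathbf Q}|^m\le\sum_{s=1}^d|S_{\mathbf Q^s}|^m\qquad\text{for all }\mathbf Q\in\mathcal B.$$

Thus, if $S_{\mathbf Q}\ge1$ for some $\mathbf Q\in\mathcal B$, then $|S_{\mathbf Q^s}|\ge1/32$ for some $s$. The lemma follows from (9) and a union bound, since $32^m\le e^{7pr}$. □

*Proof of Theorem 2.* Split the $n$ transitions into those of odd index and those of even index. Each subsequence has length at least $n/3$ and satisfies the hypothesis of Lemma 2. For independent data this holds with $\nu_k=\mu$. For a trajectory, the first term of each subsequence has law $\mu_iP_{ij}$. By the Markov property, a later term $(X_{k-1},X_k)$ has conditional law $P_{X_{k-2},i}P_{ij}$ given the earlier terms of its subsequence.

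Since $L(\widehat{\mathbf P})\le L(\mathbf P)$, the likelihood of $\widehat{\mathbf P}$ is at least that of $\mathbf P$ on one of the two subsequences. Lemma 2 therefore gives

$$\mathbb P\big\{\|\widehat{\mathbf P}-\mathbf P\|_F^2\ge\epsilon\big\}\le4\exp\Big(7pr-\frac{n\epsilon}{3\cdot2^{15}\kappa^5}\Big).$$

For $\epsilon=2^{20}\kappa^5(pr+t)/n$, the right side is at most $4e^{-t}$. Finally, the first inequality in (5) and $\mu_i\le\beta/p$ give $\operatorname{err}(\widehat{\mathbf P})\le\kappa\|\widehat{\mathbf P}-\mathbf P\|_F^2$. □
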